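# Feature Normalization Leaves a Critical Weight Decay in Non-contrastive Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive methods such as SimSiam train an encoder and a predictor to align two augmented views of an input. With the L2 loss, linear SimSiam collapses once the weight decay exceeds a threshold, and Bao (2023) argued that feature normalization removes this threshold. These conclusions concern gradient flow, where, under normalization, weight decay only rescales the parameters and the clock. We ask what weight decay does to the *shape* of the representation under minibatch SGD. In the same model, with input dimension $d$ much larger than the representation dimension $h$, we prove that a sharp threshold returns:
$$\rho_c=\frac{2B}{\eta\, d\,\sigma^2(2+\sigma^2)},$$
where $\eta$ is the step size, $B$ the batch size and $\sigma^2$ the augmentation variance. For weight decay $\rho\le\rho_c$, SGD whitens the representation. At $\rho_c$ the whitened state undergoes a pitchfork bifurcation. From a suitably scaled Gaussian initialization, the effective dimension settles at $h/(2-\sqrt{\rho_c/\rho})$ if $\rho_c<\rho<\frac{16}{9}\rho_c$, and the spectrum reaches zero if $\rho\ge\frac{16}{9}\rho_c$. The proofs treat the discrete algorithm with exact per-sample normalization, and assume neither a symmetric predictor nor commuting layers.

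## 1 Introduction

BYOL [11] and SimSiam [7] learn representations without negative samples, and it is not obvious why they avoid collapse. Tian, Chen and Ganguli [18] studied a linear encoder $\Phi$ and a linear predictor $W$ under the L2 loss. They found non-collapsed equilibria only when the weight decay satisfies $\rho\le 1/(4(1+\sigma^2))$. Bao [3] turned to the cosine loss used in practice. In his analysis, strong weight decay shrinks the parameter norms, the smaller norms amplify the normalized gradient, and collapse is avoided for every $\rho$.

Two things remain unexplained. The cosine loss is scale invariant, so along its exact gradient flow the norms decay like $e^{-\rho t}$ forever. Moreover, the path of the normalized parameters does not depend on $\rho$ at all (§5.3). Both the end of the shrinkage and any effect of $\rho$ on the representation must therefore come from the finite step size. This suggests a question: *once SGD has stopped the norms from shrinking, which representation does it select, and is every weight decay still harmless?*

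Since the data and the augmentation are isotropic, one expects a whitened representation. We show that this is correct exactly up to the critical value $\rho_c$.

The difficulty is that the leading effects of weight decay and gradient noise cancel for *every* well-conditioned covariance $\Phi\Phi^\top$. The outcome is decided at the next order, where both the bias and the fluctuations of the predictor matter. We first locate the stationary norms (§4). We then average out the predictor and obtain a closed equation for the whole covariance matrix, valid in spectral norm (§5.1). Finally, we follow the instability from the microscopic noise that seeds it, which yields three regimes with explicit boundaries (§5.2).

## 2 Related work

The model comes from [18], and its cosine version from [3]. The idea of handling the normalizers by concentration in high dimension is also from [3]. Halvagal, Laborieux and Zenke [12] argued, for a closed-form predictor and approximate mean dynamics, that the cosine loss equalizes the nonzero eigenvalues. Ponce et al. [17] characterized the equilibria of the linear L2 dynamics, and De Melo Costa et al. [9] obtained a phase boundary by linearizing at the collapsed state. These analyses use deterministic dynamics, in which the threshold found here does not appear.

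It is known that the norm of a scale-invariant layer equilibrates under SGD with weight decay, and that $\eta\rho$ is the relevant parameter [20, 14, 23]. It is also known that finite steps move the balance matrix conserved by gradient flow [13, 24]. We use both ideas. The closest works in method follow the resulting slow drift. Li, Wang and Yu [15] do so for normalized networks, and Pashakhanloo and Zavatone-Veth [16] for linear autoencoders; see [2] for a related selection effect. Those limits send the step size to zero at fixed dimension, which here corresponds to $\rho/\rho_c\to0$.

Gradient noise can also remove directions in supervised linear networks [8, 21]. Ben Arous, Gheissari and Jagannath [4] proved high-dimensional limits for finitely many summary statistics of SGD, with correction terms at a critical step size. We need the extreme eigenvalues of a growing matrix. We obtain them by combining classical averaging of a fast variable [10] with matrix concentration [19] and spectral universality [5]. To our knowledge, the threshold $\rho_c$ and the limiting dynamics are new.

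## 3 Model and update rule

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A\rangle=\operatorname{tr}(A)/h$, and $\Delta A_t=A_{t+1}-A_t$. An event is *overwhelmingly probable* if its complement has probability $O(h^{-j})$ for every $j$. We write $A=\tilde O(y)$ if $\|A\|\le y(\log h)^K$ with overwhelming probability for some constant $K$, uniformly over the times under discussion. Expectation given the first $u$ steps is $\mathbb E_u$.

**Model.** An anchor $x_0\sim\mathcal N(0,I_d)$ generates conditionally independent views $x,x'\sim\mathcal N(x_0,\sigma^2I_d)$. The encoder is $\Phi\in\mathbb R^{h\times d}$ and the predictor is $W\in\mathbb R^{h\times h}$. Put
$$r=\frac1{1+\sigma^2},\qquad q=1-r^2,\qquad \nu=\frac q{r^2}=\sigma^2(2+\sigma^2).$$
The shape of the representation is described by
$$F=\Phi\Phi^\top,\qquad P=F/\langle F\rangle,\qquad X=P-I,\qquad v=\langle X^2\rangle .$$
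The representation is *whitened* if $P=I$. Its *effective dimension* is $(\operatorname{tr}F)^2/\operatorname{tr}F^2=h/(1+v)$.

**Update rule.** Let $\omega=W\Phi x/\|W\Phi x\|$ and $z'=\Phi x'/\|\Phi x'\|$. The cosine loss is $-\omega^\top z'$, with the gradient stopped at $z'$. With $B$ fresh pairs per step, SGD reads
$$W_{t+1}=(1-\eta\rho)W_t+\eta G_t\Phi_t^\top,\qquad \Phi_{t+1}=(1-\eta\rho)\Phi_t+\eta W_t^\top G_t,\tag{1}$$
$$G_t=\frac1B\sum_{b=1}^B\frac{\big(z_b'-(\omega_b^\top z_b')\,\omega_b\big)x_b^\top}{\|W_t\Phi_tx_b\|}.$$

## 4 Non-contrastive SGD in high dimension

The following assumptions are in force throughout. Proofs are in the appendix.

**Assumption 1 (Dimensions).** $h\to\infty$, $d\le h^{3/2}$, and $d/h$ grows faster than every power of $\log h$. The values $\sigma>0$ and $B$ are fixed.

**Assumption 2 (Weight decay).** The ratio $\theta=\sqrt{\rho/\rho_c}\in(0,\infty)$ is fixed, where $\rho_c=2B/(\eta d\nu)$.

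Define the reference norms
$$N_\Phi^*=\Big(\frac{\eta qd}{2\rho B}\Big)^{1/4},\qquad N_W^*=\Big(\frac{\eta qh}{2\rho B}\Big)^{1/4}.$$

**Assumption 3 (Initialization).** For a constant $c_0\in(0,1)$, the ratios $\|\Phi_0\|_{\rm F}/N_\Phi^*$ and $\|W_0\|_{\rm F}/N_W^*$ and the eigenvalues of $P_0$ lie in $[c_0,1/c_0]$. The matrix $\sqrt h\,W_0/\|W_0\|_{\rm F}$ has spectral norm at most $1/c_0$ and normalized trace at least $-1/2$.

The Gaussian initialization of [3] satisfies Assumption 3 with overwhelming probability once each layer is scaled to within a constant factor of its reference norm. Identity and symmetrized Gaussian predictors are also allowed.

We use the parameters
$$\varepsilon=\sqrt{h/d},\qquad \beta=\eta\rho,\qquad \mu=\theta\varepsilon,\qquad \kappa=\beta/\mu,\qquad a=h\kappa/r .$$
The assumptions give
$$a^2=2B\beta h/q,\qquad a\asymp\varepsilon,\qquad \beta\asymp\varepsilon^2/h,\qquad \kappa\asymp\varepsilon/h,\qquad h^{-1/2}\le\varepsilon^2.\tag{2}$$
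**From now on, $W$ and $\Phi$ are measured in units of $N_W^*/\sqrt h$ and $N_\Phi^*/\sqrt h$.** This leaves $P$ unchanged. In these units, set $w^2=\langle W^\top W\rangle$, $f=\langle F\rangle$ and $C=F-\varepsilon W^\top W$.

**Lemma 1.** *Let $V=aG\Phi^\top$ and $U=\varepsilon aW^\top G$. Then (1) becomes $\Delta W=-\beta W+V$ and $\Delta\Phi=-\beta\Phi+U$. Moreover,*
$$w_{t+1}^2=(1-\beta)^2w_t^2+\langle V^\top V\rangle,\qquad f_{t+1}=(1-\beta)^2f_t+\langle UU^\top\rangle,$$
$$C_{t+1}=(1-\beta)^2C_t+UU^\top-\varepsilon V^\top V .$$

There are three time scales. The predictor relaxes in about $1/\kappa$ steps, the norms in $1/\beta$ steps, and the shape in $1/(\varepsilon\beta)$ steps. Accordingly, let
$$\tau_t=2\varepsilon\beta t,\qquad t_0=\lceil(\log h)^2/\beta\rceil,\qquad \bar t=\lfloor(\log h)^2/(2\varepsilon\beta)\rfloor .$$
For any fixed $\delta\in(0,c_0)$, let $T_\delta$ be the first time that $P_t$ has an eigenvalue outside $[\delta,1/\delta]$, or $\bar t$ if that comes earlier.

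**Lemma 2.** *For $t\le T_\delta$, $w_t$ and $f_t$ stay bounded away from $0$ and $\infty$ with overwhelming probability. For $t\le t_0$ we have $P_t=P_0+\tilde O(\varepsilon^{3/4})$. For $t_0/2\le t\le T_\delta$,*
$$w_t,\ f_t,\ \langle W_tF_t\rangle=1+\tilde O(\varepsilon),\qquad W_t=I+\tilde O(\sqrt\varepsilon).$$

**Remark 1 (where the shrinkage ends).** The norms settle at $N_\Phi^*$ and $N_W^*$ before the shape has moved. The predictor becomes nearly scalar, so the symmetry and commutativity assumed in [3] emerge at leading order. The layers do not become balanced, however. In the original units $\|\Phi\|_{\rm F}^2/\|W\|_{\rm F}^2\approx\sqrt{d/h}$, whereas this ratio is $1$ on the invariant parabola of [3, 18].

## 5 Analysis of non-contrastive SGD

### 5.1 Averaging out the predictor

**Proposition 1.** *There are scalar functions of the state $\alpha_u=\tilde O(\varepsilon)$, and martingale differences $m_u$ with partial sums $\tilde O(\sqrt\varepsilon)$, such that for $t_0\le t\le T_\delta$,*
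$$P_t-P_{t_0}=2\beta\sum_{u=t_0}^{t-1}\Big\{\alpha_uP_u+\big(\varepsilon-2\mu+\mu\langle P_u^2\rangle\big)I\Big\}+\sum_{u=t_0}^{t-1}m_u+\tilde O(\varepsilon).\tag{3}$$

The term $\alpha_uP_u$ only enforces $\langle P\rangle=1$. The shape is governed by the three multiples of $I$. They can be interpreted by noting that gradient noise reaches the encoder through $W^\top$.

- The term $\varepsilon$ comes from weight decay, which pulls $F$ towards $\varepsilon W^\top W\approx\varepsilon I$. It whitens.
- The term $-2\mu$ comes from the bias of the predictor. Weight decay shrinks $W$ by $\mu/p$ along a direction of variance $p$, so weak directions receive less than their share of the noise that sustains them.
- The term $\mu\langle P^2\rangle$ comes from the fluctuations of the predictor, which redistribute noise evenly over all directions.

At $P=I$ the sum is $\varepsilon(1-\theta)$, which changes sign at $\rho=\rho_c$.

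**Theorem 1 (Limiting dynamics).** *Let $\gamma$ solve*
$$\dot\gamma=(\theta-1)\gamma-\theta v_0\gamma^3,\qquad\gamma(0)=1.\tag{4}$$
*For every fixed $\tau_*$ and all $t\le T_\delta$ with $\tau_t\le\tau_*$,*
$$P_t=I+\gamma(\tau_t)(P_0-I)+\tilde O(\sqrt\varepsilon).$$

Equation (4) is the normal form of a supercritical pitchfork bifurcation. In terms of the anisotropy $\bar v=v_0\gamma^2$, it is the logistic equation
$$\dot{\bar v}=2\bar v\,(\theta-1-\theta\bar v).\tag{5}$$
For $\rho\le\rho_c$, every initial covariance is whitened. For $\rho>\rho_c$, the whitened state is unstable, and any positive anisotropy tends to $1-1/\theta$ unless an eigenvalue reaches zero first.

### 5.2 Gradient noise breaks the whitened state above the critical weight decay

A Gaussian encoder has $P_0=I+O(\varepsilon)$, so it starts almost exactly at the equilibrium. Whether it leaves, and in which direction, is decided by the noise over a longer time than Theorem 1 covers.

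**Theorem 2 (Nearly whitened initialization).** *Suppose that $P_0=I+\tilde O(\varepsilon)$.*

1. *If $\theta\le1$, then $P_t=I+\tilde O(\sqrt\varepsilon)$ for all $t\le\bar t$.*
2. *If $\theta>1$, let $\bar v$ solve (5) with*
$$\bar v(0)=\frac{2\theta^2(2+1/\nu)}{\theta-1}\,\varepsilon .$$
*There is a random symmetric matrix $S$, not depending on $t$, such that in probability $\langle S^2\rangle\to1$, the spectrum of $S$ tends to $[-2,2]$ in Hausdorff distance, and*
$$\max_{t\le T_\delta}\big\|P_t-I-\sqrt{\bar v(\tau_t)}\,S\big\|\to0 .$$

In the second case the eigenvalues fill the interval $[1-2\sqrt{\bar v},\,1+2\sqrt{\bar v}]$. The function $\bar v$ becomes macroscopic around $\tau_{\rm esc}=\log(d/h)/(4(\theta-1))$ and increases to $1-1/\theta$. This limit is below $1/4$ exactly when $\theta<4/3$. We obtain three regimes, with all statements holding with probability tending to one.

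**White regime ($\rho\le\rho_c$).** The condition number of $F_t$ is $1+o(1)$ and the effective dimension is $(1-o(1))h$ throughout $[0,\bar t]$.

**Spread regime ($\rho_c<\rho<\frac{16}9\rho_c$).** The interval stays away from zero, so $T_\delta=\bar t$ for small $\delta$. At all times $t\le\bar t$ with $\tau_t-\tau_{\rm esc}\to\infty$,
$$\frac{(\operatorname{tr}F_t)^2}{h\operatorname{tr}F_t^2}\to\frac1{2-\sqrt{\rho_c/\rho}},\qquad \lambda_{\max/\min}(P_t)\to1\pm2\sqrt{1-\sqrt{\rho_c/\rho}}.$$

**Degenerate regime ($\rho\ge\frac{16}9\rho_c$).** For every small $\delta$, the quantity $1-2\sqrt{\bar v}$ falls below $\delta/2$ by time $\tau_{\rm esc}+O(1)$, so $T_\delta$ occurs by then. The upper edge is at most $2+o(1)$ because the lower edge is nonnegative. Hence $\lambda_{\min}(P_{T_\delta})<\delta$. The condition number exceeds every fixed bound, which is the onset of dimensional collapse.

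**Remark 2 (the two thresholds).** The value $\rho_c$ does not depend on the initial spectrum. The factor $16/9$ reflects the spectrum that SGD noise creates. If instead $P_0$ has two eigenvalues $1\pm c$ of equal multiplicity, Theorem 1 sends them to $1\pm\sqrt{1-1/\theta}$, which are positive for every $\theta>1$.

### 5.3 Gradient flow and the training loss do not reveal the threshold

In gradient flow with the cosine loss, each gradient is orthogonal to its own layer and is homogeneous of degree $-1$ in the parameters. Thus $e^{\rho t}(W,\Phi)$ has constant layer norms and solves the flow without weight decay in the time $\int_0^te^{2\rho s}\,ds$. The curve traced by $P$ is the same for every $\rho$.

The leading-order loss does not show the transition either. By Lemma 2 and the concentration estimates in the proof of Lemma 4, the cosine similarity is $r+\tilde O(\varepsilon)$ on $[t_0,T_\delta]$ in all three regimes.

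The L2 threshold $1/(4(1+\sigma^2))$ of [18] concerns the norm and does not involve the optimizer. The threshold $\rho_c$ concerns the spectrum and is proportional to $B/(\eta d)$. On $[0,T_\delta]$, Lemma 2 supports the message of [3] that normalization protects the norm. We do not use the sixth-order equation of [3]: on well-conditioned states, the term that produces its highest power has relative size $O(1/h)$ and lies within our errors.

## 6 Conclusion and limitations

Under SGD, feature normalization keeps the representation from vanishing, but it does not make weight decay harmless. The covariance follows an explicit bifurcating dynamics, controlled by the single number $\eta\rho d\,\sigma^2(2+\sigma^2)/(2B)$.

Several limitations remain. In the Degenerate regime we prove that the spectrum reaches zero, but not how many directions are lost afterwards or whether they return. The horizon $\bar t$ is long enough to see the limiting state, but we do not describe stationary distributions at fixed $h$. Our assumptions exclude bounded $d/h$ and initial norms far from their stationary values, including equal Frobenius norms for the two layers. Finally, the results are asymptotic and we report no simulations. The transition should be rounded at moderate $d/h$.

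---

# Appendix

Constants $c>0$ and implicit constants may depend on $\sigma,B,\theta,c_0,\delta$. A *window* is an interval of at most $L=\lceil(\log h)^2/\kappa\rceil$ steps. We often use
$$\beta L=\tilde O(\varepsilon),\qquad \beta\bar t=\tilde O(1/\varepsilon),\qquad \bar t/L=O(\varepsilon^{-2}),\qquad \sqrt\kappa=O(\varepsilon^2).$$
Since $\bar t$ is polynomial in $h$, union bounds over times and windows preserve overwhelming probability.

## A Technical lemmas

### A.1 Matrix concentration

The *variance* of a martingale difference $m_u$ means the larger of $\|\mathbb E_um_um_u^\top\|$ and $\|\mathbb E_um_u^\top m_u\|$. Suppose that $j$ differences of dimension at most $h\times h$ have norm at most $R$ and variance at most $Q$. By [19, Corollary 1.3], some partial sum has norm at least $y$ with probability at most $2h\exp(-y^2/(2jQ+2Ry/3))$. Hence all partial sums are
$$\tilde O\big(\sqrt{jQ}+R\big).\tag{6}$$
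We apply (6) after setting the increments to zero once the state violates a bound already established. Our norm bounds hold with overwhelming conditional probability, and the conditional moments are polynomially bounded. Truncating and recentering therefore changes the sums by less than any power of $1/h$.

We also use the unbounded case of spectrum universality [5, §2.2.1]. Let $A=\sum_iA_i$ be a sum of independent centered symmetric $h\times h$ matrices, and let $A^{\rm G}$ be the centered Gaussian matrix with the same covariance. Put $s^2=\|\mathbb EA^2\|$, $s_*^2=\sup_{\|y\|=\|y'\|=1}\mathbb E|y^*Ay'|^2$ and $\bar R^2=\mathbb E\max_i\|A_i\|^2$. If $\bar R(\log h)^3\lesssim s$, the Hausdorff distance between the spectra satisfies
$$\mathbb E\,d_{\rm H}(\operatorname{sp}A,\operatorname{sp}A^{\rm G})\lesssim s_*\sqrt{\log h}+\bar R^{1/6}s^{5/6}\log h.\tag{7}$$

### A.2 Damped sums

**Lemma 3.** *Fix $t$ and let $\Pi_u=(I-\kappa A_u)\cdots(I-\kappa A_{t-1})$, with $\Pi_t=I$. Suppose that $\|A_u\|=O(1)$ and $\|\Pi_u\|=O(e^{-c\kappa(t-u)})$. If the sum of the $m_u$ over every window has norm at most $y$, then $\sum_{u<t}m_u\Pi_{u+1}=O(y)$.*

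*Proof.* The tails $M_u=\sum_{j=u}^{t-1}m_j$ have norm at most $y(1+\kappa(t-u))$. Summation by parts turns the sum into $M_0\Pi_1+\kappa\sum_{u=1}^{t-1}M_uA_u\Pi_{u+1}$, which is $O(y)$. ∎

### A.3 One step of SGD

Call a state *admissible* if $\operatorname{sp}P\subset[\delta,1/\delta]$, both $w$ and $\sqrt f$ lie in $[c_0/2,2/c_0]$, and $\|W\|\le\log h$. Define
$$n^2=\langle WFW^\top\rangle,\quad k=\frac1{n\sqrt f},\quad \lambda=\frac{\langle WF\rangle}{n^2},\quad Y=\lambda W-I,\quad \Sigma=k^2\big(F+\nu^{-1}YFY^\top\big).$$
On admissible states, $n,k\asymp1$ and $|\lambda|\le\sqrt f/n=O(1)$.

**Lemma 4.** *Condition on an admissible state. Let $\xi$ and $\chi$ be the centered versions of $V$ and $UU^\top-\varepsilon V^\top V$. Then*
$$\Delta W=-\beta W-\kappa kYF+\xi+\tilde O(\kappa\varepsilon^2),\tag{8}$$
$$\Delta C=2\beta\big(-C+W^\top\Sigma W-\varepsilon\langle\Sigma\rangle F+\tilde O(\varepsilon^2)\big)+\chi,\tag{9}$$
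$$\Delta w^2=2\beta\big(f\langle\Sigma\rangle-w^2+\tilde O(\varepsilon^2)\big),\qquad\Delta f=2\beta\big(\langle W^\top\Sigma W\rangle-f+\tilde O(\varepsilon^2)\big).\tag{10}$$
*For fixed symmetric $A=O(1)$,*
$$\mathbb E\,\xi^\top A\xi=2\beta\big(\langle A\Sigma\rangle F+\tilde O(\varepsilon^2)\big),\qquad\mathbb E\,\xi A\xi^\top=2\beta\big(\langle AF\rangle\Sigma+\tilde O(\varepsilon^2)\big).\tag{11}$$
*The following bounds hold in the $\tilde O$ sense, for fixed unit vectors $u_1,u_2$ and fixed $A$ with $\langle AA^\top\rangle=O(1)$.*

| | $\xi$ | $\chi$ | $\langle\xi A\rangle$ and $u_1^\top\xi u_2$ | $\langle\chi\rangle$ |
|---|---|---|---|---|
| norm | $\varepsilon$ | $\varepsilon^2$ | $\kappa$ | $\beta$ |
| variance | $\beta$ | $\beta\varepsilon^2$ | $\kappa^2$ | $\beta^2$ |

*Proof.* Say that a random scalar has *size* $\iota$ if it is $\tilde O(\iota)$ and so is each of its $L^j$ norms. A vector in $\mathbb R^h$ has size $\iota$ if its components along fixed unit vectors do, uniformly. Sizes multiply. If two vectors have sizes $\iota$ and $\iota'$, Hölder's inequality shows that their outer product has
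$$\text{mean }\tilde O(\iota\iota'),\qquad\text{norm }\tilde O(h\iota\iota'),\qquad\text{variance }\tilde O(h\iota^2\iota'^2).\tag{12}$$

Rescaling the views does not change $G$, so we take them standard normal with cross-covariance $rI$. Then
$$y=\Phi x=F^{1/2}g,\qquad y'=\Phi x'=ry+\sqrt q\,F^{1/2}\zeta,$$
where $g,\zeta\sim\mathcal N(0,I_h)$ are independent of each other and of the past. With $p=Wy$, we have $G=(hB)^{-1}\sum_be_bx_b^\top$, where
$$e=\hat k\,(y'-r\hat\lambda p),\qquad \hat k=\frac h{\|y'\|\|p\|},\qquad\hat\lambda=\frac{p^\top y'}{r\|p\|^2}.$$
By the Hanson–Wright inequality [22, §6.2], the quantities $\|y'\|^2/h$, $\|p\|^2/h$ and $p^\top y'/h$ differ from $f$, $n^2$ and $r\langle WF\rangle$ by terms of size $h^{-1/2}$.

At least $ch/(\log h)^2$ singular values of $W\Phi$ exceed $c$. Comparison with a chi-square variable shows that $h/\|p\|^2$ has size $1$, and the same holds for $h/\|y'\|^2$. Hence $\hat k-k$ and $\hat\lambda-\lambda$ have size $h^{-1/2}$, and
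$$e=k\big(\sqrt q\,F^{1/2}\zeta-rYy\big)+(\text{a vector of size }h^{-1/2}).\tag{13}$$
The leading term is Gaussian. Its covariance is $q\Sigma$, and its cross-covariance with $y$ is $-rkYF$. Since $V=\frac a{hB}\sum_be_by_b^\top$, this proves (8).

Next, (2) gives
$$UU^\top=\frac{2\beta}{qB}\sum_{b,b'}\frac{x_b^\top x_{b'}}d\,W^\top e_be_{b'}^\top W,$$
$$V^\top AV=\frac{2\beta}{qB}\sum_{b,b'}\frac{e_b^\top Ae_{b'}}h\,y_by_{b'}^\top,\qquad VAV^\top=\frac{2\beta}{qB}\sum_{b,b'}\frac{y_b^\top Ay_{b'}}h\,e_be_{b'}^\top .$$
Up to terms of size $h^{-1/2}\le\varepsilon^2$, the three scalar fractions inside the sums vanish for $b\ne b'$. For $b=b'$ they equal $1$, $q\langle A\Sigma\rangle$ and $\langle AF\rangle$.

Taking expectations and using Lemma 1 gives (9) and (11). Here centering $V$ costs only $\tilde O(\kappa^2)=\tilde O(\beta/h)$. Taking traces and using Hanson–Wright once more gives (10). The table follows from these formulas and (12). For $\langle\xi A\rangle$, use $|y^\top Ae|\le\|A^\top y\|\|e\|$, where both factors have size $\sqrt h$. ∎

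## B Missing proofs

### B.1 Proof of Lemma 1

The squared units of $W$ and $\Phi$ are $\eta/a$ and $\eta/(\varepsilon a)$, and $G$ is homogeneous of degree $-1$ in each layer. This gives the rescaled updates.

Since $z'-(\omega^\top z')\omega$ is orthogonal to $W\Phi x$, we have $\operatorname{tr}(W^\top G\Phi^\top)=0$. This removes the cross terms in $w^2$ and $f$. Those in $C$ cancel because $U\Phi^\top=\varepsilon W^\top V$. ∎

### B.2 Proof of Lemma 2

We work up to the first non-admissible time. Steps 2 and 4 show that it does not precede $T_\delta$. By (6), (9), (10) and $F=C+\tilde O(\varepsilon)$, the quantities $F$, $f$ and $w$ change by $\tilde O(\varepsilon)$ over a window.

**Step 1: alignment in Frobenius norm.** Let $z=1-\langle W\rangle/w$, so that $h^{-1}\|W/w-I\|_{\rm F}^2=2z$ and $z_0\le3/2$. The definition of $\lambda$ gives $\langle YFW^\top\rangle=0$. Therefore
$$-\langle YF\rangle=\langle YFY^\top\rangle\ge c\langle YY^\top\rangle\ge c\,z(2-z),$$
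where the last step minimizes over $\lambda$. As long as $z\le7/4$, (8) and $\Delta w=\tilde O(\beta)$ imply
$$z_{t+1}\le(1-c\kappa)z_t-\langle\xi_t\rangle/w_t+\tilde O(\kappa\varepsilon).$$
The martingale terms sum to $\tilde O(\sqrt\kappa)$ over each window. By Lemma 3, $z_t\le\frac32e^{-c\kappa t}+\tilde O(\varepsilon)$. In particular, $z$ never reaches $7/4$.

**Step 2: alignment in spectral norm.** Cauchy–Schwarz gives $\lambda w-1=O(\sqrt z)$. Hence $\lambda\ge c$ after $O(1/\kappa)$ steps, and $\lambda=O(1)$ before. The matrices $A_u=k_u\lambda_uF_u$ thus satisfy the hypotheses of Lemma 3. By (8),
$$W_{t+1}-w_{t+1}I=(W_t-w_tI)(I-\kappa A_t)+\xi_t+O(\kappa\sqrt{z_t})+\tilde O(\kappa\varepsilon).$$
The $\xi_u$ sum to $\tilde O(\sqrt\varepsilon)$ over each window, so
$$W_t-w_tI=O(e^{-c\kappa t})+\tilde O(\sqrt\varepsilon).$$
In particular, $\|W_t\|=O(1)$.

**Step 3: a sharper trace estimate.** Fix $s\ge L$. In this step, write $P=P_s$ and $D_u=W_u/w_s-I=\tilde O(\sqrt\varepsilon)$ for $s\le u\le s+L$. Expanding the definitions gives
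$$\lambda_uw_s=1-\langle D_uP\rangle+\tilde O(\varepsilon),\qquad k_uF_u=P/w_s+\tilde O(\sqrt\varepsilon).$$
Thus (8) becomes
$$D_{u+1}=\mathcal TD_u+\xi_u/w_s+\tilde O(\kappa\varepsilon),\qquad \mathcal TD=D-\kappa w_s^{-2}\big(D-\langle DP\rangle I\big)P.$$
The map $\mathcal T$ is self-adjoint for the inner product $\langle AA'^\top\rangle$ and fixes $I$. For traceless $D$, put $D'=D-\langle DP\rangle I$. Then
$$\langle D'PD^\top\rangle=\langle D'PD'^\top\rangle\ge\delta\langle DD^\top\rangle .$$
So $\mathcal T$ contracts traceless matrices by a factor $1-c\kappa$.

Solve the recursion, pair it with the traceless matrix $P-I$, and move the powers of $\mathcal T$ onto $P-I$. The initial term is negligible, the errors contribute $\tilde O(\varepsilon)$, and the martingale contributes $\tilde O(\sqrt\kappa)$. Step 1 gives $\langle D_{s+L}\rangle=\tilde O(\varepsilon)$, so $\langle D_{s+L}P\rangle=\tilde O(\varepsilon)$. For $t\ge2L$ we conclude that, up to errors $\tilde O(\varepsilon)$,
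$$\langle WF\rangle=wf,\quad n^2=\langle W^\top FW\rangle=w^2f,\quad\lambda=\frac1w,\quad k=\frac1{wf},\quad\Sigma=k^2F.\tag{14}$$

**Step 4: the norms.** By (10) and (14), for $t\ge2L$ both $y=w^2$ and $y=f$ satisfy
$$y_{t+1}-1=\big(1-2\beta(1+1/y_t)\big)(y_t-1)+\tilde O(\beta\varepsilon).$$
Hence $y_t$ stays within $\tilde O(\varepsilon)$ of the interval between $y_0$ and $1$, and $y_t-1=O(e^{-2\beta t})+\tilde O(\varepsilon)$. This proves admissibility before $T_\delta$, and every claim except the one about $P_t$.

**Step 5: the shape before $t_0$.** Up to time $2L$, $F$ changes by $\tilde O(\varepsilon)$. Afterwards $W=(I+Y)/\lambda$ with $Y=\tilde O(\sqrt\varepsilon)$, and (9) reads
$$\Delta C=2\beta\big\{(f^{-2}-1)C+f^{-2}(FY+Y^\top F)+\tilde O(\varepsilon)\big\}+\chi .$$
Divide by the integrating factor $\Lambda_t=\prod_{2L\le u<t}(1+2\beta(f_u^{-2}-1))$, which is $\asymp1$ for $t\le t_0$ by Step 4. The error terms and the $\chi_u$ then contribute $\tilde O(\varepsilon)$ in total.

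For the terms in $Y$, use blocks of at most $\lceil\sqrt\varepsilon/\beta\rceil$ steps. On a block, $F$, $f$, $k$, $\Lambda$ and $W$ change by $\tilde O(\sqrt\varepsilon)$, and $\sum\xi_u=\tilde O(\varepsilon^{1/4})$. Summing (8) and freezing $kF$ gives $\kappa\sum Y_u=\tilde O(\varepsilon^{1/4})$. Each block therefore contributes $\tilde O(\varepsilon^{5/4})$ to $C/\Lambda$, and there are $\tilde O(\varepsilon^{-1/2})$ blocks.

It follows that $F_t/\Lambda_t=F_0+\tilde O(\varepsilon^{3/4})$. Normalizing the trace proves the claim and also shows that $T_\delta>t_0$. ∎

### B.3 Time averages of the predictor

From now on $t\ge t_0-L$, $D=W-I=\tilde O(\sqrt\varepsilon)$ and $\ell=\lambda-1$. By (14), both $\ell$ and $k-1$ are $\tilde O(\varepsilon)$. The drift in (9) is now $\tilde O(\beta\sqrt\varepsilon)$. By (6) and $F=C+\varepsilon W^\top W$,
$$F\text{ changes by }\tilde O(\varepsilon^{3/2})\text{ over a window}.\tag{15}$$
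Since $Y=\lambda D+\ell I$, equation (8) can be written as
$$DF=-\mu I-\ell F+\kappa^{-1}(\xi-\Delta D)-\mu D-(k\lambda-1)DF+\tilde O(\varepsilon^2).\tag{16}$$

**Lemma 5.** *Let $\varphi=\tilde O(\varepsilon)$ be a scalar function of the state, and let $i,j$ be fixed integers. For each pair $(H,\bar H)$ among*
$$(\varphi F^iDF^j,\,0),\qquad(D^\top FD,\ \mu\langle P^2\rangle I),\qquad(DFD^\top,\ \mu F),\qquad(D^\top DFD^\top,\,0),$$
*we have $\beta\sum_{u=t_0}^{t-1}(H_u-\bar H_u)=\tilde O(\varepsilon)$ for $t_0\le t\le T_\delta$.*

*Proof.* Each $H$ is $\tilde O(\varepsilon)$. Truncate it at this bound, and do the same for $\varphi$ and $\ell$. We first show that, for $s=t-L<T_\delta$,
$$\mathbb E_sH_t=\bar H_s+\tilde O(\varepsilon^2).\tag{17}$$
Applying the preceding estimates with $\delta/2$ in place of $\delta$ makes them valid on all of $[s,t]$. By Markov's inequality they hold with overwhelming conditional probability, outside a negligible set of histories. After the stopping described in §A.1, all variables below have polynomially bounded moments. The estimates may therefore be used inside $\mathbb E_s$.

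Write $F=F_s$ and $J=I-\kappa F$. Solving (16) over the window gives
$$D_t=Z+R+\tilde O(\varepsilon^{3/2}),\qquad Z=\sum_{u=s}^{t-1}\xi_uJ^{t-1-u},\qquad R=-\kappa\sum_{u=s}^{t-1}(\mu I+\ell_uF)J^{t-1-u},$$
with $Z=\tilde O(\sqrt\varepsilon)$ and $R=\tilde O(\varepsilon)$.

*Linear terms.* For unit vectors $u_1,u_2$ known at time $s$, orthogonality of the increments gives $\mathbb E_s(u_1^\top Zu_2)^2=\tilde O(L\kappa^2)=\tilde O(\kappa)$. Let $A,A'$ be bounded matrices known at time $s$, and let $\varphi=\tilde O(\varepsilon)$ be any random scalar. By Cauchy–Schwarz,
$$\mathbb E_s[\varphi AZA']=\tilde O(\varepsilon\sqrt\kappa).$$
This proves (17) for the first pair. It also disposes of the cross terms between $Z$ and $R$ in the quadratic pairs, since $R$ is a combination of matrices known at time $s$ with scalar weights of total size $\tilde O(\varepsilon)$.

*Quadratic terms.* We have $\kappa\sum_{l<L}FJ^{2l}=\frac12I+O(\kappa)$. Orthogonality, (11) and $\Sigma_u=F+\tilde O(\varepsilon)$ give
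$$\mathbb E_sZ^\top FZ=2\beta\langle F^2\rangle\sum_{l<L}FJ^{2l}+\tilde O(\varepsilon^2)=\mu\langle P_s^2\rangle I+\tilde O(\varepsilon^2),$$
$$\mathbb E_sZFZ^\top=2\beta\sum_{l<L}\langle F^2J^{2l}\rangle F+\tilde O(\varepsilon^2)=\mu F+\tilde O(\varepsilon^2).$$

*Cubic term.* Let $\xi_u^\circ=\frac{a\sqrt q}{hB}\sum_bF^{1/2}\zeta_{u,b}g_{u,b}^\top F^{1/2}$, and define $Z^\circ$ like $Z$ with $\xi^\circ$ in place of $\xi$. We have $\|F_u^{1/2}-F^{1/2}\|\le\|F_u-F\|^{1/2}$ [6, Theorem X.1.1]. Together with (12) and (13), this shows that $\xi_u-\xi_u^\circ$ has norm $\tilde O(\varepsilon^{3/2})$ and variance $\tilde O(\beta\varepsilon)$.

By (6), $D_t=Z^\circ+\tilde O(\varepsilon)$. Reversing the sign of every $\zeta$ preserves the conditional law and reverses the sign of $Z^\circ$. The cubic term therefore has conditional mean $\tilde O(\varepsilon^2)$. This completes (17).

Finally, split $\sum_u(H_u-\mathbb E_{u-L}H_u)\mathbf 1\{u-L<T_\delta\}$ by the residue of $u$ modulo $L$. Each part is a martingale with $O(\varepsilon^{-2})$ increments of norm $\tilde O(\varepsilon)$, so its partial sums are $\tilde O(1)$. After multiplication by $\beta$, the $L$ parts contribute $\tilde O(\varepsilon)$. The errors in (17), and those from replacing $\bar H_{u-L}$ by $\bar H_u$, contribute $\beta\bar t\,\tilde O(\varepsilon^2)=\tilde O(\varepsilon)$. ∎

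### B.4 Proof of Proposition 1

Insert $W=I+D$ and $Y=\lambda D+\ell I$ into (9). This gives
$$\frac{\Delta C-\chi}{2\beta}=(k^2-1-\varepsilon)F+\varepsilon I+(FD+D^\top F)+D^\top FD+\nu^{-1}DFD^\top+\mathcal R+\tilde O(\varepsilon^2),$$
where
$$\mathcal R=\varepsilon(D+D^\top)+(k^2-1)(FD+D^\top F)+\nu^{-1}\big\{\ell(DF+FD^\top)+D^\top DFD^\top+DFD^\top D\big\}.$$
Sum over time. By Lemma 5, at a total cost of $\tilde O(\varepsilon)$, we may delete $\mathcal R$ and replace the two quadratic terms by $\mu\langle P^2\rangle I+\nu^{-1}\mu F$.

It remains to treat $FD=F(DF)F^{-1}$. Let $\bar F_u$ be the value of $F$ at the last time of the form $t_0+jL$ not exceeding $u$. By (16), $\kappa^{-1}(\xi-\Delta D)=\tilde O(\sqrt\varepsilon)$. Conjugating (16) and using (15) therefore gives
$$FD=-\mu I-\ell F+\kappa^{-1}\bar F(\xi-\Delta D)\bar F^{-1}-\mu FDF^{-1}-(k\lambda-1)FD+\tilde O(\varepsilon^2).$$
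Lemma 5 removes the last two explicit terms.

The sum $\sum_u\bar F_u\,\Delta D_u\,\bar F_u^{-1}$ telescopes within each window. Its two ends contribute $\tilde O(\sqrt\varepsilon)$, and each of the $O(\varepsilon^{-2})$ junctions contributes $\tilde O(\varepsilon^{3/2}\cdot\varepsilon^{1/2})$. The sum is thus $\tilde O(1)$. It enters with coefficient $2\beta/\kappa=2\mu$, so it costs $\tilde O(\varepsilon)$.

Since $C$ and $F$ both equal $P+\tilde O(\varepsilon)$, we obtain (3) with
$$\alpha=k^2-1-\varepsilon-2\ell+\mu/\nu,\qquad m=\chi+2\mu\big(\bar F\xi\bar F^{-1}+\bar F^{-1}\xi^\top\bar F\big).\tag{18}$$
The $m_u$ have norm $\tilde O(\varepsilon^2)$ and variance $\tilde O(\beta\varepsilon^2)$. By (6), their partial sums are $\tilde O(\sqrt\varepsilon)$. ∎

## C Analysis of the pitchfork bifurcation

Sums in this section start at $t_0$, and $t\le T_\delta$. By Lemma 4 and (6), $\sum\langle m_u\rangle=\tilde O(\beta\sqrt{\bar t})=\tilde O(\sqrt\kappa)$. The trace of (3) therefore gives
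$$2\beta\sum_{u<t}\alpha_u=2\varepsilon\beta\sum_{u<t}(\theta-1-\theta v_u)+\tilde O(\varepsilon).$$
Substituting this back into (3) yields
$$X_t=X_{t_0}+2\beta\sum_{u<t}\alpha_uX_u+\sum_{u<t}m_u+E_t,\qquad E_t=\tilde O(\varepsilon),\quad E_{t_0}=0.$$
Let $\pi_t=\prod_{t_0\le u<t}(1+2\beta\alpha_u)$, so that $\pi_{u+1}$ is known at time $u$. Then
$$\log\pi_t=2\varepsilon\beta\sum_{u<t}(\theta-1-\theta v_u)+\tilde O(\varepsilon),\tag{19}$$
$$X_t=\pi_t\Big(X_{t_0}+\sum_{u<t}\frac{m_u+\Delta E_u}{\pi_{u+1}}\Big).\tag{20}$$
Since $\sum\beta|\alpha_u|=\tilde O(1)$, summation by parts shows that any sequence with $A_{t_0}=0$ satisfies
$$\sum_{u<t}\frac{\Delta A_u}{\pi_{u+1}}=\tilde O(1)\,\max_{u\le t}\|A_u\|\,\max_{u\le t}\pi_u^{-1}.\tag{21}$$
In particular,
$$X_t=\pi_tX_{t_0}+\tilde O(\sqrt\varepsilon)\max_{u\le t}\pi_t/\pi_u.\tag{22}$$

### C.1 Proof of Theorem 1

Lemma 2 covers $t\le t_0$, because $\tau_{t_0}=\tilde O(\varepsilon)$. For $\tau_t\le\tau_*$, (19) gives $\pi_t\asymp1$. By (22), $X_t=\pi_tX_0+\tilde O(\sqrt\varepsilon)$ and $v_t=v_0\pi_t^2+\tilde O(\sqrt\varepsilon)$.

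Hence (19) is, up to $\tilde O(\sqrt\varepsilon)$, the Euler scheme for $(\log\gamma)'=\theta-1-\theta v_0\gamma^2$ with step $2\varepsilon\beta$. Grönwall's inequality gives $\pi_t=\gamma(\tau_t)+\tilde O(\sqrt\varepsilon)$. ∎

### C.2 Proof of Theorem 2

By Lemma 2, $X_t=\tilde O(\varepsilon^{3/4})$ for $t\le t_0$.

If $\theta\le1$, the summands in (19) are nonpositive, so $\pi_t/\pi_u\le2$ for $u\le t$. By (22), $X_t=\tilde O(\sqrt\varepsilon)$. This forces $T_\delta=\bar t$ and proves the first claim.

Now let $\theta>1$, and let $t_1$ be the first time with $e^{(\theta-1)\tau_t}\ge\varepsilon^{-1/4}$. This time is deterministic and lies between $t_0$ and $\bar t$.

**Step 1: the linear phase.** Since $v_u\ge0$, (19) and (22) give $X_t=\tilde O(\varepsilon^{1/4})$ for $t\le t_1$. Thus $T_\delta>t_1$, and (19) improves to
$$\pi_t=e^{(\theta-1)\tau_t}\big(1+\tilde O(\sqrt\varepsilon)\big),\qquad t_0\le t\le t_1.$$
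In this phase, (13) shows that the vectors $W^\top e-\sqrt q\,\zeta$, $\bar Fe-\sqrt q\,\zeta$ and $\bar F^{-1}y-g$ have size $\varepsilon^{1/4}$. Define the independent centered matrices
$$m_u^\circ=\frac{2\beta}B\sum_b\Big\{\zeta_{u,b}\zeta_{u,b}^\top-I+\sqrt\nu\,\big(\zeta_{u,b}g_{u,b}^\top+g_{u,b}\zeta_{u,b}^\top\big)\Big\}.$$
Compare them with (18), using (12), the formulas in the proof of Lemma 4, and $\mu a/h=\beta/r$. The difference $m_u-m_u^\circ$ has norm $\tilde O(\varepsilon^{9/4})$ and variance $\tilde O(\beta\varepsilon^{5/2})$. By (6),
$$\sum_{u<t_1}\frac{m_u}{\pi_{u+1}}=S^\circ+\tilde O(\varepsilon^{3/4}),\qquad S^\circ=\sum_{u<t_1}e^{-(\theta-1)\tau_u}m_u^\circ .$$

**Step 2: the spectrum of the accumulated noise.** The entries of $m_u^\circ$ on and above the diagonal are uncorrelated. Their variance is $4\beta^2(1+2\nu)/B$ off the diagonal and twice that on it. So $S^\circ$ has exactly the covariance of a multiple of a GOE matrix. Its off-diagonal variance, multiplied by $h$, is
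$$(1+o(1))\,\frac{4\beta^2h(1+2\nu)}{B}\cdot\frac1{4\varepsilon\beta(\theta-1)}=(1+o(1))\,\bar v(0),$$
where we used $\beta h=2B\theta^2\varepsilon^2/\nu$.

Put $S=S^\circ/\sqrt{\bar v(0)}$. Apply (7) to $S^\circ$, for which $s\asymp\sqrt\varepsilon$, $s_*\asymp\sqrt{\varepsilon/h}$ and $\bar R=\tilde O(\varepsilon^2)$. The right side is $o(\sqrt\varepsilon)$. The spectrum of a GOE matrix with off-diagonal variance $1/h$ tends to $[-2,2]$, by the semicircle law and the convergence of the extreme eigenvalues [1, §2.1]. The same therefore holds for $S$.

Next, $\mathbb E\langle(S^\circ)^2\rangle=(1+o(1))\bar v(0)$. Expand $\langle(S^\circ)^2\rangle$ over pairs of times. The terms with equal times are independent, with total variance $O(\bar t\beta^4h^2)=o(\varepsilon^2)$. The terms indexed by unordered pairs of distinct times are uncorrelated, and the GOE covariance gives them total variance $O(\varepsilon^2/h^2)$. By Chebyshev's inequality, $\langle S^2\rangle\to1$.

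**Step 3: later noise is negligible.** As long as $\pi\ge1/2$, (22) gives $X_t=\pi_t\tilde O(\sqrt\varepsilon)$. The summand in (19) is then positive whenever $\pi_t\le2\varepsilon^{-1/4}$. Since $\pi_{t_1}=(1+o(1))\varepsilon^{-1/4}$, it follows that $\pi_t\ge\frac12\varepsilon^{-1/4}$ for all $t\ge t_1$.

By (6), $\sum_{t_1\le u<t}m_u/\pi_{u+1}=\tilde O(\varepsilon^{3/4})$. By (21), the terms $\Delta E_u$ contribute $\tilde O(\varepsilon)$ to the bracket in (20). Hence, uniformly for $t_1\le t\le T_\delta$,
$$X_t=\pi_t\sqrt{\bar v(0)}\,\big(S+\tilde O(\varepsilon^{1/4})\big),\qquad v_t=(1+o_{\mathbb P}(1))\,\pi_t^2\,\bar v(0).\tag{23}$$

**Step 4: saturation.** Let $\hat v(\tau)=v_u$ on $[\tau_u,\tau_{u+1})$ for $u\ge t_1$, and let $\hat v=0$ earlier. Put
$$\tilde v(\tau)=\bar v(0)\exp\Big(2\int_0^\tau(\theta-1-\theta\hat v)\Big).$$
By (19) and Step 1, $\pi_t^2\bar v(0)=(1+o_{\mathbb P}(1))\tilde v(\tau_t)$ uniformly. By (23), after $\tau_{t_1}$ we have, uniformly,
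$$(1/\tilde v)'=-2(\theta-1)/\tilde v+2\theta\,(1+o_{\mathbb P}(1)).$$
By (5), $1/\bar v$ solves the same linear equation without the error. At $\tau_{t_1}$ the ratio $\tilde v/\bar v$ is $1+o(1)$. Both terms in the variation-of-constants formula are positive, so $\tilde v/\bar v\to1$ uniformly in probability.

Since $\bar v$ and $\|S\|$ are bounded in probability, (23) proves the second claim for $t\ge t_1$. For $t\le t_1$, both $X_t$ and $\sqrt{\bar v(\tau_t)}\,S$ tend to zero uniformly. ∎
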